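# A resolution barrier in tail dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In tail dimension reduction, the conditional tail of a response $Y$ given $X\in\mathbb R^p$ depends, asymptotically, only on a $q$-dimensional projection of $X$. We study how accurately the corresponding subspace can be estimated. The design is spherical on a ball, the conditional endpoint is a finite, non-degenerate function of Hölder smoothness $\beta>1$, and the probability of falling within $u$ of the endpoint is of order $u^a$. Suppose that the reduction holds there with relative error $O(u^\kappa)$, and put $d=q/\beta$. For $a\ge1$ and $\kappa\le d/2$, we prove that the minimax rate is $n^{-(1+\kappa)/(a+d)+o(1)}$. The same holds for every $a>0$ if the error of the reduction is averaged over thresholds. Thus no estimator gains a power of $n$ from thresholds at which a smoothing window contains less than one exceedance, although the total number of exceedances is still large. If no speed is assumed for the reduction, the subspace can only be estimated at the $q$-dimensional nonparametric rate. For $a\ge 1$, the minimax exponent is also found for all $\kappa>d/2$.

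**Keywords** – Tail conditional independence, dimension reduction, endpoint, minimax lower bound, moment matching.

**AMS Subject classifications** – 62G32, 62C20, 62G08, 62G20.

## 1 Introduction

Consider a real response $Y$ observed with a covariate $X\in\mathbb R^p$, and suppose that only large values of $Y$ matter. To cope with a large $p$, Gardes [5] assumed that the tail of $Y$ given $X$ is asymptotically equivalent to the tail of $Y$ given $B^\top X$, for a $p\times q$ matrix $B$ with $q<p$. This property is called Tail Conditional Independence (TCI), and the span of $B$ is a Tail Dimension Reduction (TDR) subspace. His rate for conditional extreme quantiles [5, Theorem 2] takes $B$ as known. He also proposes an estimator of $B$, whose theory is left open.

Two difficulties meet in the estimation of $B$.

(a) The reduction is only asymptotic. When it takes effect slowly, one would like to use very high thresholds.

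(b) What counts as a high threshold depends on the covariate, through an unknown function.

Kernel methods handle (b) by requiring many exceedances in each smoothing window. This is the condition $n|H_n|\alpha_n\to\infty$ of [5], where $H_n$ is the bandwidth matrix and $\alpha_n$ the exceedance probability. For the finite-dimensional parameter $B$, the requirement might seem unnecessary, since information can be pooled over all windows. We show that it reflects an obstruction faced by every estimator.

Later work has mostly used other targets. Aghbalou *et al.* [1] change the definition of TCI and develop inverse regression under the new definition; see also Chen and Zeng [4]. Gardes and Podgorny [6] and Yoshida [19] reduce the dimension for the conditional tail index of a heavy-tailed response. In [19] the direction is estimated at the rate of the unconditional Hill estimator, so that the unknown link does not affect the rate, just as in mean regression (Ichimura [9]). We know of no published minimax lower bound for a TDR subspace.

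We treat responses with a finite endpoint $g(B^\top X)$, as in Model 2 of [5], but with a constant tail exponent $a$. Endpoint functions have been estimated by Hall and Van Keilegom [7], Jirak *et al.* [10] and Selk *et al.* [15]. For a function of $q$ variables with smoothness $\beta$, the rate is, up to logarithms,
$$
\Delta_n:=n^{-1/(a+d)},\qquad d:=q/\beta .
$$
Reiß and Selk [13] and Reiß and Wahl [14] showed that functionals of a boundary can be estimated faster than the boundary itself. These papers are the closest to ours in their setting, but difficulty (a) is absent from them.

Our model has a spherical design on a ball and a non-degenerate endpoint function with $\beta>1$. Let the relative TCI error at distance $u$ from the endpoint be $O(u^\kappa)$. Balancing bias and variance suggests the rate $n^{-(1+\kappa)/(a+2\kappa)}$, and this rate is attained when $g$ is known and radial. Our main result is that, for unknown $g$ and $a\ge1$, no estimator improves on
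$$
\Delta_n^{1+\kappa}\exp(-C\sqrt{\ln n}).
$$
When $2\kappa<d$ this is larger by a power of $n$, and we construct an estimator attaining $\Delta_n^{1+\kappa}$. Under an averaged form of the TCI bound, both statements hold for all $a>0$.

The lower bound uses priors with matching moments, a method developed by Lepski *et al.* [11] and Cai and Low [3], and applied to a nuisance function by Wang *et al.* [18]. The obstacle here is that the parameter is determined by the support of the distribution. We overcome it with a recursive construction that hides the orientation of the highest of several layers of mass. It was suggested by the difficulty that low-degree polynomials have in locating the highest non-zero bit of a string (Beigel [2]).

Section 2 describes the model and Section 3 states the results. All proofs are in the appendix.

## 2 Tail dimension reduction with a finite endpoint

### 2.1 The model

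Fix $1\le q<p$. Let $\mathcal U_p$ be the unit ball of $\mathbb R^p$, and let $|\cdot|$ be the Euclidean or Frobenius norm. Let $\mathcal B$ be the set of $p\times q$ matrices with orthonormal columns. The span of $B\in\mathcal B$ is $\mathcal S(B)$, and $\operatorname{dist}(B,B')$ is the operator norm of $BB^\top-B'B'^\top$.

Fix $\beta>1$ and let $\ell$ be the largest integer smaller than $\beta$. For $g:\mathbb R^q\to\mathbb R$, let $\|g\|_\beta$ be the maximum of the supremum norms of $g,Dg,\dots,D^\ell g$ and of the $(\beta-\ell)$-Hölder seminorm of $D^\ell g$. Derivatives are measured in operator norm. Put
$$
\mathcal G:=\Big\{g:\ \|g\|_\beta\le L,\quad \int_{|z|\le1/2}\nabla g\,\nabla g^\top dz\succeq\lambda I_q\Big\}.
$$
This class is invariant under orthogonal changes of variable. We take $\lambda>0$ small enough that some radial function $g_0$ satisfies both inequalities strictly.

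Fix $a>0$ and $0<c_1<c_2\le1$, and consider the following conditions.

**(A.1)** $X$ has a fixed spherically symmetric density, supported on $\mathcal U_p$ and bounded away from $0$ and $\infty$ there.

**(A.2)** The right endpoint of $Y$ given $X=x$ is $F(x)=g(B^\top x)$, with $g\in\mathcal G$ and $B\in\mathcal B$.

**(A.3)** The function $S(u|x):=\mathbb P(Y>F(x)-u\mid X=x)$ satisfies $c_1u^a\le S(u|x)\le c_2u^a$ for $u\in(0,1]$ and $x\in\mathcal U_p$.

**(A.4)** There is a measurable function $(u,z)\mapsto s_u(z)\ge0$ such that
$$
r(u|x):=|S(u|x)-s_u(B^\top x)|
$$
is $o(u^a)$ as $u\to0$, uniformly in $x$.

Given (A.3), condition (A.4) is the characterization of TCI in [5, Theorem 1(iii)]. Every TDR subspace determines the endpoint, so the non-degeneracy of $g$ makes $\mathcal S(B)$ the unique minimum TDR subspace.

If a law satisfying (A.3) lies in a maximum domain of attraction, its extreme value index is $\gamma=-1/a$. This is the case for all the conditional laws used in our lower bounds. No second-order condition is imposed.

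### 2.2 Speed of tail conditional independence

**Definition 1.** *Let $\mathcal P_0$ be the set of laws satisfying (A.1)–(A.4). Fix $A>0$. For $\kappa>0$, let $\mathcal P_\kappa$ and $\mathcal P_\kappa^{\rm av}$ be the subsets of $\mathcal P_0$ on which, respectively,*
$$
r(u|x)\le Au^{a+\kappa}
\qquad\text{and}\qquad
\frac1u\int_0^u r(v|x)\,dv\le Au^{a+\kappa},
$$
*for all $u\in(0,1]$ and $x\in\mathcal U_p$.*

Thus $\mathcal P_\kappa\subset\mathcal P_\kappa^{\rm av}\subset\mathcal P_0$. The first bound corresponds to condition (9) of [5], with $\bar\eta(y)$ proportional to $y^{-\kappa}$.

**Example 1.** Put $c_*:=(c_1+c_2)/2$. Under (A.1) and (A.2), suppose that
$$
S(u|x)=c_*u^a+b(x)u^{a+\kappa},\qquad 0\le b(x)\le\min(A,c_2-c_*).
$$
The tail is a mixture whose lighter component may depend on all the covariates. The law belongs to $\mathcal P_\kappa$, and $\kappa$ is small when the two components have close tail exponents.

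**Definition 2.** *Given $n$ independent copies of $(X,Y)$, a sequence $(\varepsilon_n)$ is a* lower bound *on a class $\mathcal P$ if, for some $c>0$,*
$$
\liminf_{n\to\infty}\ \inf_{\widehat B_n}\ \sup_{\mathbb P\in\mathcal P}\mathbb P\big(\operatorname{dist}(\widehat B_n,B)\ge c\varepsilon_n\big)\ge\tfrac14 .
$$
*It is* attainable *if some estimator satisfies $\operatorname{dist}(\widehat B_n,B)=O_{\mathbb P}(\varepsilon_n)$ uniformly on $\mathcal P$. The* minimax exponent *is $\rho$ if $n^{-\rho}$ is attainable and $n^{-\rho'}$ is a lower bound for every $\rho'>\rho$.*

## 3 Minimax estimation of the TDR subspace

### 3.1 Subspace estimation: the case $g$ known

About $nt^a$ observations lie within $t$ of the endpoint. Tilting the subspace by $\delta$ moves the endpoint by a fraction $\delta/t$ of this depth. One therefore expects an error of order
$$
t^{1+\kappa}+t\,(nt^a)^{-1/2}. \tag{1}
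$$
The two terms balance at $t=n^{-1/(a+2\kappa)}$, which gives the following benchmark.

**Proposition 1.** *Let $a,\kappa>0$. The rate $n^{-(1+\kappa)/(a+2\kappa)}$ is attainable on the subset of $\mathcal P_\kappa^{\rm av}$ where $g$ is the known radial function $g_0$.*

### 3.2 Subspace estimation: the case $g$ unknown

The function $g$ is within $O(t)$ of a polynomial on windows of side $t^{1/\beta}$. Such a window contains about $nt^{a+d}$ observations at depth less than $t$. This number equals one at $t=\Delta_n$. The main result says that the bias incurred at this depth cannot be avoided.

**Theorem 1.** *Let $a,\kappa>0$. There is a constant $C$ such that*

*(i) $\Delta_n^{1+\kappa}\exp(-C\sqrt{\ln n})$ is a lower bound on $\mathcal P_\kappa^{\rm av}$;*

*(ii) $\Delta_n^{1+\kappa/\min(a,1)}\exp(-C\sqrt{\ln n})$ is a lower bound on $\mathcal P_\kappa$.*

We next construct an estimator that achieves (1) down to the depth $\Delta:=\Delta_n$. Split the sample into three equal parts, one for each step below. Since constants play no role, we write $n$ for the size of each part.

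Let $\mathcal B_n\subset\mathcal B$ be a minimal $\Delta$-net. Let $\mathcal G_n\subset\mathcal G$ be a minimal $\Delta$-net for the supremum norm on $\mathcal U_q$. The entropy bound for Hölder balls [17, Theorem 2.7.1] gives $\ln\operatorname{card}\mathcal G_n\le C\Delta^{-d}$.

**Preliminary subspace.** Consider the functions $F'(x)=g'(B'^\top x)$ with $g'\in\mathcal G_n$ and $B'\in\mathcal B_n$. Call $F'$ admissible if $Y_i\le F'(X_i)+(L+1)\Delta$ for all $i$. Choose an admissible $\widetilde F=\widetilde g(\widetilde B^\top\cdot)$ minimizing
$$
\max_{F''\text{ admissible}}\int_{\mathcal U_p}(F'-F'')_+^a .
$$
Complete $\widetilde B$ to an orthogonal matrix $(\widetilde B,\widetilde C)$, and put $\widetilde Z:=\widetilde B^\top X$ and $\widetilde U:=\widetilde C^\top X$.

**Preliminary endpoint.** Put $\nu:=a+\kappa+1$. Take the cubes $Q$ of a grid of mesh $\Delta^{1/\beta}$ that lie in $\{|z|\le0.9\}$. Set
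$$
\Gamma_Q(g'):=\min\{g'(\widetilde Z_i)-Y_i:\ \widetilde Z_i\in Q\},
$$
with the value $0$ for an empty cube. Let $\widehat g$ minimize $\sum_Q|\Gamma_Q(g')|^\nu$ over $\mathcal G_n$.

**Correction.** Fix a non-decreasing $C^1$ function $\psi$ that is zero on $(-\infty,-4]$, constant on $[4,\infty)$, and satisfies $\psi'\ge1$ on $[-3,3]$. Fix a smooth $\omega:\mathbb R^q\to[0,1]$ equal to $1$ for $|z|\le1/2$ and to $0$ for $|z|\ge0.7$. For a depth $t=t_n$, let $W(z)\in\mathbb R^q$ have coordinates
$$
\omega(z)\,\{\widehat g(z+\sqrt t\,e_j)-\widehat g(z)\}/\sqrt t,
$$
where $(e_j)$ is the canonical basis. For $\Theta\in\mathbb R^{(p-q)\times q}$, put $Z_\Theta:=\widetilde Z+\Theta^\top\widetilde U$, $U_\Theta:=\widetilde U-\Theta\widetilde Z$ and
$$
\Psi_n(\Theta):=\frac1n\sum_{i=1}^nU_{\Theta,i}\,W(Z_{\Theta,i})^\top\,
\psi\Big(\frac{Y_i-\widehat g(Z_{\Theta,i})}t\Big).
$$
Let $\widehat\Theta$ minimize $|\Psi_n|$ over $|\Theta|\le t/L$. The estimator $\widehat B_n$ is an orthonormal basis of the span of $\widetilde B+\widetilde C\widehat\Theta$.

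The last step combines the principle of [5], that local exceedances are almost independent of the discarded coordinates, with the use of symmetry in Li [12].

**Theorem 2.** *Let $a,\kappa>0$. The estimator $\widetilde B$ attains $\Delta_n$ on $\mathcal P_0$. Moreover, there is a constant $K_0$ such that, if $t=t_n\to0$ and $t_n\ge K_0\Delta_n$, the estimator $\widehat B_n$ attains the rate (1) on $\mathcal P_\kappa^{\rm av}$.*

At $t=K_0\Delta_n$, the rate (1) is of order $\Delta_n^{1+\kappa}+\Delta_n^{1+d/2}$. Since $\mathcal P_0$ contains $\mathcal P_\kappa^{\rm av}$ for every $\kappa>0$, the two theorems give the following.

**Corollary 1.** *(i) For every $a>0$, the minimax exponent on $\mathcal P_0$ is $1/(a+d)$.*

*(ii) Let $0<\kappa\le d/2$. The minimax exponent is $(1+\kappa)/(a+d)$ on $\mathcal P_\kappa^{\rm av}$ for every $a>0$, and on $\mathcal P_\kappa$ for every $a\ge1$.*

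**Remarks.**

- Under TCI without a specified speed, the finite-dimensional parameter is estimated no faster, in exponent, than the endpoint function itself.

- When $2\kappa<d$, not knowing $g$ costs a power of $n$. For $\gamma=-1/2$, $q=4$, $\beta=2$ and $\kappa=1/2$, Proposition 1 gives $n^{-1/2}$, whereas the minimax exponent is $3/8$. The endpoint functions used to prove Theorem 1 converge to $g_0$ in $C^1$.

- In that proof, the law near the endpoint is a random stack of thin layers, each aligned with one of two subspaces. The highest layer determines the TDR subspace. Lower layers with the wrong alignment fit within the TCI remainder. Their weights are chosen so that fewer than $\sqrt{\ln n}$ observations near the endpoint in one window reveal almost nothing about the alignment of the highest layer.

### 3.3 Subspace estimation: fast tail conditional independence

Two simpler lower bounds complete the picture for $a\ge1$.

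**Proposition 2.** *Let $\kappa>0$. The following are lower bounds on $\mathcal P_\kappa$:*

*(i) $n^{-(1+\kappa)/(a+2\kappa)}$, if $a>2$;*

*(ii) $\Delta_n^{1+d/2}\ell_n^{-1/2}$, if $1\le a\le2$, where $\ell_n=\ln n$ for $a\in\{1,2\}$ and $\ell_n=1$ otherwise.*

Apply Theorem 2 with $t=K_0n^{-1/(a+2\kappa)}$ when $a>2$ and $\kappa\ge d/2$, and with $t=K_0\Delta_n$ otherwise. This yields the following result.

**Corollary 2.** *Let $a\ge1$, that is, $-1\le\gamma<0$. On both $\mathcal P_\kappa$ and $\mathcal P_\kappa^{\rm av}$, the minimax exponent is*
$$
\rho=\begin{cases}
(1+\kappa)/(a+d)&\text{if }\kappa\le d/2,\\
(1+d/2)/(a+d)&\text{if }\kappa\ge d/2\text{ and }a\le2,\\
(1+\kappa)/(a+2\kappa)&\text{if }\kappa\ge d/2\text{ and }a\ge2.
\end{cases}
$$

The last line comes from a two-point argument in the spirit of Hall and Welsh [8]. For $a=q=1$, the middle line is the exponent found in [13] for linear functionals of a boundary.

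## Conclusion

In the model studied here, tail conditional independence can be exploited down to the depth at which the endpoint is resolved. Going further gains no power of $n$ when $a\ge1$, nor, for the averaged class with $\kappa\le d/2$, when $a<1$.

Several questions remain. For $a<1$, our bounds on $\mathcal P_\kappa$ do not match. The factor $\exp(-C\sqrt{\ln n})$ may be improvable. Our estimator uses the parameters of the class and exhaustive searches, and serves only to establish attainability. Designs that are not spherical and tail exponents that vary with $x$ are not covered.

## Appendix – Proofs

Throughout, $n$ is large. The letters $c,C$ denote positive constants that depend only on the fixed parameters. For a signed measure, $\|\cdot\|$ is the total mass of its variation. We write $D:=F(X)-Y\ge0$.

### Preliminary results

The first lemma is the core of the lower bound. Fix integers $m,J\ge1$ and $\eta\in(0,1/2]$, and put
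$$
K:=2m(m+1)^2(4e^2/\eta)^m. \tag{2}
$$
A *state* is a triple $\sigma=(\pi,w^0,w^1)$ of non-negative vectors indexed by $\{0,\dots,J\}$ such that
$$
\sum_i\pi(i)=1,\qquad \sum_i\{w^0(i)+w^1(i)\}\le4K+1.
$$
It has *type* $\theta\in\{0,1\}$ and *top* $i$ if all its entries of index larger than $i$ vanish and
$$
w^\theta(i)=\pi(i)\ge1-\eta,\qquad w^{1-\theta}(i)=0 .
$$
Later, $w^\tau(i)$ will be the weight of a layer at height $i$ with alignment $\tau$.

**Lemma 1.** *There are finitely supported probability measures $\varpi_0,\varpi_1,\varpi_1'$ on states with the following properties. Each $\varpi_\theta$ is carried by states of type $\theta$. One has $\|\varpi_1-\varpi_1'\|\le2^{1-J}$. Every polynomial of degree at most $m$ has the same integral under $\varpi_0$ and $\varpi_1'$.*

**Proof** – Let $\mathbf 1_i$ be the $i$-th unit vector. We build a rooted tree of depth $J$. A node of depth $i$ carries two states $\sigma^0,\sigma^1$, of types $0,1$ and top $i$, such that
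$$
\sigma^1-\sigma^0=\pi(i)\,(0,-\mathbf 1_i,\mathbf 1_i). \tag{3}
$$
At the root, $\sigma^\theta$ is given by $\pi=w^\theta=\mathbf 1_0$ and $w^{1-\theta}=0$.

A node of depth $i<J$ has $N:=(m+1)^2$ children, indexed by
$$
b\in\{1-\eta l/m:\ 0\le l\le m\},\qquad v\in\{Kl/m:\ 0\le l\le m\}.
$$
Let $\varsigma^\theta$ be the state with $\pi=\mathbf 1_{i+1}$, $w^\theta=\mathbf 1_{i+1}+2K\mathbf 1_i$ and $w^{1-\theta}=2K\mathbf 1_i$. The child $(b,v)$ carries
$$
\sigma^\theta_{b,v}:=(1-b)\sigma^0+b\,\varsigma^\theta+v(\sigma^1-\sigma^0). \tag{4}
$$
The only negative contribution in (4) is $-v\pi(i)\ge-K$, in the entry $w^0(i)$. It is compensated by $2Kb\ge K$. The last term of (4) changes neither $\pi$ nor the total mass of $w^0+w^1$. Hence $\sigma^\theta_{b,v}$ is a state of type $\theta$ and top $i+1$, and (3) holds for the child.

Let $P$ be a polynomial of degree at most $m$. Then $P(\sigma^0_{b,v})$ is a polynomial of degree at most $m$ in $(b,v)\in\mathbb R^2$. Its values at $(0,0)$ and $(0,1)$ are $P(\sigma^0)$ and $P(\sigma^1)$. Lagrange interpolation on the grid gives
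$$
P(\sigma^1)-P(\sigma^0)=\sum_{b,v}c_{b,v}P(\sigma^0_{b,v}),\qquad
c_{b,v}:=\mathcal L_b(0)\{\mathcal M_v(1)-\mathcal M_v(0)\}, \tag{5}
$$
where $\mathcal L_b$ and $\mathcal M_v$ are the Lagrange basis polynomials of the two grids. Since $m^m/\{l!(m-l)!\}\le(2e)^m$, their product formulas give
$$
|\mathcal L_b(0)|\le(2e/\eta)^m,\qquad \sup_{[0,K]}|\mathcal M_v'|\le m(2e)^m/K .
$$
By (2), $|c_{b,v}|\le1/(2N)$.

Give each node of depth $i$ a weight proportional to $(2N)^{-i}$, with total weight one. The leaves have total weight at most $2^{-J}$. Let $\varpi_1$ put the weight of each node on its state $\sigma^1$. Define $\varpi_1'$ in the same way, but use $\sigma^0$ at the leaves.

Let $\varpi_0$ put the weight of each node on its state $\sigma^0$, after multiplying the weight of every child $(b,v)$ by $1+2Nc_{b,v}\ge0$. Summing (5) over the internal nodes, with their weights, gives $\int P\,d\varpi_1'=\int P\,d\varpi_0$. The choice $P=1$ shows that $\varpi_0$ is a probability measure. ∎

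**Lemma 2.** *Let $\sigma\mapsto P_\sigma$ be an affine map from states to probability measures. Suppose that $\|P_\sigma-P_{\sigma'}\|\le\varepsilon/n$ for all $\sigma,\sigma'$, where $\varepsilon\le1$. Then*
$$
\Big\|\int P_\sigma^{\otimes n}\,d(\varpi_0-\varpi_1)(\sigma)\Big\|\le2^{1-J}+2\varepsilon^{m+1}.
$$

**Proof** – Replacing $\varpi_1$ by $\varpi_1'$ costs at most $2^{1-J}$. Fix a state $\sigma_*$ and expand $\{P_{\sigma_*}+(P_\sigma-P_{\sigma_*})\}^{\otimes n}$. The terms with at most $m$ factors $P_\sigma-P_{\sigma_*}$ are polynomials of degree at most $m$ in $\sigma$, so they cancel by Lemma 1. Under each prior, the other terms have total norm at most $\sum_{l>m}\binom nl(\varepsilon/n)^l\le\varepsilon^{m+1}$. ∎

The next two lemmas concern the estimator. Put $\zeta:=|\widehat g(\widetilde Z)-F(X)|$. Expectations involving $\zeta$ are taken with $\widetilde B$ and $\widehat g$ held fixed.

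**Lemma 3.** *With probability tending to one, uniformly on $\mathcal P_0$:*

*(i) $\operatorname{dist}(\widetilde B,B)\le C\Delta$, and $\mathcal S(B)$ is spanned by $\widetilde B+\widetilde C\Theta_0$ with $|\Theta_0|\le C\Delta$;*

*(ii) $\mathbb E\big(\zeta^\nu\,\mathbb I_{\{|\widetilde Z|\le0.8\}}\big)\le C\Delta^\nu$.*

**Proof** – (i) Since $|F-F'|\le2L$, conditions (A.1) and (A.3) show that a given candidate $F'$ is admissible with probability at most
$$
\exp\Big\{-cn\int\big(F-F'-(L+1)\Delta\big)_+^a\Big\}.
$$
The logarithm of the number of candidates is at most $C\Delta^{-d}=Cn\Delta^a$. By a union bound, with probability tending to one, every admissible $F'$ satisfies $\int(F-F')_+^a\le C\Delta^a$.

Some candidate $F^*$ is uniformly within $(L+1)\Delta$ of $F$. It is admissible, and on the above event its criterion is at most $C\Delta^a$. Hence $\int(\widetilde F-F^*)_+^a\le C\Delta^a$, and therefore
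$$
\int_{\mathcal U_p}|\widetilde F-F|^a\le C\Delta^a. \tag{6}
$$

Let $v$ be a unit vector orthogonal to $\mathcal S(\widetilde B)$, and put $b:=B^\top v$. By non-degeneracy, $|b^\top\nabla g(z^*)|\ge c|b|$ for some $|z^*|\le1/2$. The gradients of functions in $\mathcal G$ are uniformly equicontinuous. So there is a fixed $\varrho\in(0,1/4]$ such that
$$
|F(x+\varrho v)-F(x)|\ge c|b|\qquad\text{whenever }|x-Bz^*|\le\varrho .
$$
On the other hand, $\widetilde F(x+\varrho v)=\widetilde F(x)$. Integrating the $a$-th power and using (6) gives $|b|\le C\Delta$. The supremum of $|b|$ over $v$ is $\operatorname{dist}(\widetilde B,B)$. Finally, take $\Theta_0:=\widetilde C^\top B(\widetilde B^\top B)^{-1}$.

(ii) Condition on the first subsample and assume (i). After changing the basis of $\mathcal S(B)$ and transforming $g$ accordingly, we may suppose that $|B-\widetilde B|\le C\Delta$. Put $h:=\Delta^{1/\beta}$ and $D_Q:=\min\{D_i:\widetilde Z_i\in Q\}$, with $D_Q=\infty$ for an empty cube. For $u\le1$,
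$$
\mathbb P(D_Q>u)\le\exp(-cnh^qu^a)=\exp\{-c(u/\Delta)^a\}.
$$
In particular, all $D_Q$ are at most $1$ with probability tending to one.

For distinct cubes, $\mathbb P(D_Q>u,D_{Q'}>u')$ has the form $(1-\alpha-\alpha')^n$. This is at most the product $(1-\alpha)^n(1-\alpha')^n$ of the marginal probabilities. The variables $\min(D_Q,1)^\nu$ thus have non-positive covariances. Chebyshev's inequality gives $h^q\sum_QD_Q^\nu\le C\Delta^\nu$ with probability tending to one.

For every $g'$,
$$
\inf_Q(g'-g)-C\Delta\le\Gamma_Q(g')\le\sup_Q(g'-g)+D_Q+C\Delta. \tag{7}
$$
Applying (7) to an element of $\mathcal G_n$ closest to $g$, and using the definition of $\widehat g$, gives $h^q\sum_Q|\Gamma_Q(\widehat g)|^\nu\le C\Delta^\nu$. Put $f:=\widehat g-g$. By (7) and continuity, the closure of each cube contains a point $z_Q$ with
$$
|f(z_Q)|\le|\Gamma_Q(\widehat g)|+D_Q+C\Delta .
$$

Group the cubes into blocks of side $N_0h$. By equivalence of norms, a polynomial $P$ of degree at most $\ell$ has Lipschitz constant at most $C\sup|P|/(N_0h)$ on a block. For a large fixed $N_0$, it follows that $\sup|P|\le2\max_Q|P(z_Q)|$ on that block. Applying this to a Taylor polynomial of $f$ gives, on each block,
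$$
\sup|f|\le2\max_Q|f(z_Q)|+Ch^\beta .
$$
The complete blocks cover $\{|z|\le0.8\}$, so $\int_{|z|\le0.8}|f|^\nu\le C\Delta^\nu$. Since $\zeta\le|f(\widetilde Z)|+C\Delta$ and $\widetilde Z$ has a bounded density, (ii) follows. ∎

**Lemma 4.** *There is $\varepsilon_0>0$ with the following property. Let $t\to0$ and $nt^a\to\infty$. Suppose that $\widetilde B$ and $\widehat g\in\mathcal G$ are non-random and satisfy*
$$
|\Theta_0|\le\varepsilon_0t,\qquad
\mathbb E\big(\zeta^\nu\,\mathbb I_{\{|\widetilde Z|\le0.8\}}\big)\le(\varepsilon_0t)^\nu .
$$
*Then $\widehat B_n$ attains the rate (1), uniformly over the laws in $\mathcal P_\kappa^{\rm av}$ and the pairs $(\widetilde B,\widehat g)$ satisfying these bounds.*

**Proof** – Take $\varepsilon_0\le1/L$. For $|\Theta|\le t/L$ one has $|\widehat g(Z_\Theta)-\widehat g(\widetilde Z)|\le t$. A summand of $\Psi_n$ and its derivative therefore vanish outside the event
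$$
\mathcal E:=\{|\widetilde Z|\le0.8,\ D<5t+\zeta\}.
$$
By (A.3) and Jensen's inequality, $\mathbb P(\mathcal E)\le Ct^a$. The empirical frequency $N_n$ of $\mathcal E$ is thus $O_{\mathbb P}(t^a)$.

*Value at $\Theta_0$.* The vector $Z:=Z_{\Theta_0}$ is a function of $B^\top X$. The columns of $\widetilde C-\widetilde B\Theta_0^\top$ are orthogonal to $\mathcal S(B)$, so $\mathbb E(U_{\Theta_0}|B^\top X)=0$ by spherical symmetry. Moreover,
$$
\mathbb E\Big[\psi\Big(\frac{Y-\widehat g(Z)}t\Big)\Big|X\Big]
=\int_{-4}^4\psi'(v)\,S\big(F(X)-\widehat g(Z)-tv\,\big|\,X\big)\,dv .
$$
Set $s_u:=0$ for $u\notin(0,1]$. Then $\int_{-\infty}^u r(v|x)\,dv\le Cu^\nu$ for all $u>0$.

Replacing $S(u|X)$ by $s_u(B^\top X)$ in the last display gives a function of $B^\top X$, which contributes nothing to $\mathbb E\Psi_n(\Theta_0)$. The replacement error is at most $Ct^{-1}(5t+\zeta)^\nu$. Hence $|\mathbb E\Psi_n(\Theta_0)|\le Ct^{a+\kappa}$. The summands are bounded and vanish outside $\mathcal E$, so
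$$
\Psi_n(\Theta_0)=O_{\mathbb P}\big(t^{a+\kappa}+(t^a/n)^{1/2}\big). \tag{8}
$$

*Derivative.* Differentiate $\Psi_n$ in a direction $H$ with $|H|=1$, and take the Frobenius product with $H$. Since $W$ is bounded and $|DW|\le Ct^{-1/2}$, the derivatives of $U_\Theta$ and $W(Z_\Theta)$ contribute at most $Ct^{-1/2}N_n$. The remaining term is the empirical mean of
$$
-t^{-1}\psi'(\cdot)\,\{U_\Theta^\top HW(Z_\Theta)\}\{\widetilde U^\top H\nabla\widehat g(Z_\Theta)\}.
$$
By equicontinuity of the gradients, the product of the two braces equals $\omega(\widetilde Z)\{\widetilde U^\top H\nabla\widehat g(\widetilde Z)\}^2+o(1)$, uniformly. Also $\psi'\ge0$, and the argument of $\psi'$ lies in $[-3,3]$ when $D<t$ and $\zeta\le t$. Thus, for all $|\Theta|\le t/L$,
$$
-\langle D\Psi_n(\Theta)H,H\rangle\ge t^{-1}\{\mathcal Q_n(H)-o(1)N_n\},
$$
where $\mathcal Q_n(H)$ is the empirical mean of
$$
\mathbb I_{\{D<t,\ \zeta\le t,\ |\widetilde Z|\le1/2\}}\{\widetilde U^\top H\nabla\widehat g(\widetilde Z)\}^2 .
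$$

By (A.1), (A.3), the non-degeneracy of $\widehat g$ and Markov's inequality,
$$
\mathbb E\mathcal Q_n(H)\ge c_1t^a(c\lambda-L^2\varepsilon_0^\nu).
$$
Choose $\varepsilon_0$ so that the bracket is positive. The coefficients of the quadratic form $\mathcal Q_n$ have variance at most $Ct^a/n=o(t^{2a})$. So, with probability tending to one, $-\langle D\Psi_n(\Theta)H,H\rangle\ge ct^{a-1}$ for all such $\Theta$ and $H$. Integrating along a segment gives
$$
ct^{a-1}|\widehat\Theta-\Theta_0|\le|\Psi_n(\widehat\Theta)-\Psi_n(\Theta_0)|\le2|\Psi_n(\Theta_0)| .
$$
The result follows from (8) and $\operatorname{dist}(\widehat B_n,B)\le C|\widehat\Theta-\Theta_0|$. ∎

### Proofs of main results

All the lower bounds use the following objects.

Let $B_0$ consist of the first $q$ canonical vectors of $\mathbb R^p$. Obtain $B_1$ by replacing its first column with $e_1\cos\delta+e_p\sin\delta$. Write $z_\theta:=B_\theta^\top x$ and $Z_\theta:=B_\theta^\top X$. Then $\operatorname{dist}(B_0,B_1)=\sin\delta$, and $|z_0-z_1|\le\delta$ on $\mathcal U_p$.

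Suppose that $\bar P_\theta$ is a mixture of $n$-fold products of laws in the class, all with subspace $\mathcal S(B_\theta)$. If $\|\bar P_0-\bar P_1\|\le1$, the two error probabilities of any test sum to at least $1/2$. Hence $\delta$ is a lower bound. This is the method of two fuzzy hypotheses [16, Section 2.7.4].

Fix a smooth $\varphi:\mathbb R^q\to[0,1]$, equal to $1$ on $[-2,2]^q$ and supported in $(-3,3)^q$. Given $h\le1$, put $\varphi_k(z):=\varphi(z/h-k)$. Let $I$ be the set of $k\in\mathbb Z^q$ for which the support of $\varphi_k$ meets $\mathcal U_q$. At most $6^q$ of the $\varphi_k$ are non-zero at any point. By scaling, for every sufficiently small constant $\eta$,
$$
g_0+\sum_{k\in I}v_k\varphi_k\in\mathcal G\qquad\text{whenever }\max_k|v_k|\le\eta h^\beta. \tag{9}
$$

**Proof of Theorem 1** – *Step 1: parameters.* Let $\eta$ be a small constant. Take $m:=\lceil\sqrt{\ln n}\rceil$ and $J:=\lceil2\log_2n\rceil$, and let $K$ be given by (2). Put
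$$
\Lambda:=\Big(\frac{4K+2}\eta\Big)^{1/a},\qquad
T:=\Delta e^{-2m/(a+d)},\qquad h:=T^{1/\beta},\qquad t:=\frac{\eta T}{\Lambda J}.
$$
Let $\mu:=1$ in case (i) and $\mu:=\min(a,1)$ in case (ii). For a small constant $c_0$, set
$$
\delta:=t\,(c_0t^\kappa/K)^{1/\mu}.
$$
Since $K$, $\Lambda$ and $J$ are $e^{O(m)}$, we have $\delta\ge\Delta^{1+\kappa/\mu}e^{-Cm}$. It suffices to show that $\delta$ is a lower bound. Note that
$$
\delta=o(t),\qquad t\le T\le h,\qquad Kt^a\le T^a,\qquad nh^qT^a=e^{-2m},\qquad\operatorname{card}I\le n. \tag{10}
$$

*Step 2: the laws.* For $j\in\{0,\dots,J\}^I$, put
$$
g_j:=g_0+\Lambda t\sum_{k\in I}j_k\varphi_k .
$$
By (9), $g_j\in\mathcal G$. Also $0\le g_j-g_0\le6^q\eta T$. Fix $u_*\in(1,2]$ with $c_*u_*^a<1$. With $g_j$ and $g_0$ evaluated at $z$, define
$$
\begin{aligned}
E_j(z,y)&:=\min\{(g_j-y)_+,t\}^a,\\
M_j(z,y)&:=\big[\min\{(g_j-y)_+,\,g_j-g_0+T\}^a-t^a\big]_+
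+\big[\min\{(g_0-y)_+,u_*\}^a-T^a\big]_+ .
\end{aligned}
$$
Both are continuous and non-increasing in $y$, and we regard them as tail functions of finite measures. The first describes a layer of thickness $t$ just below $g_j$. The second describes the mass below that layer. Their sum is
$$
E_j+M_j=\begin{cases}
(g_j-y)_+^a&\text{if }y\ge g_0-T,\\
(g_j-g_0+T)^a-T^a+\min(g_0-y,u_*)^a&\text{otherwise.}
\end{cases} \tag{11}
$$

Let $\chi_k(z):=\prod_{l=1}^q(1-|z^{(l)}/h-k^{(l)}|)_+$, where superscripts denote coordinates. The functions $\chi_k$, $k\in I$, sum to one on $\mathcal U_q$. Moreover $\varphi_k=1$ within distance $h$ of the support of $\chi_k$.

For a family of states $\sigma=(\sigma_k)_{k\in I}$, write $\pi(j):=\prod_l\pi_l(j_l)$ and $\pi_{-k}(j):=\prod_{l\ne k}\pi_l(j_l)$. Set
$$
G_\sigma(z_0,z_1,y):=\sum_j\pi(j)M_j(z_0,y)
+\sum_{\tau=0}^1\sum_{k\in I}\chi_k(z_\tau)\sum_jw_k^\tau(j_k)\,\pi_{-k}(j)\,E_j(z_\tau,y). \tag{12}
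$$
Given $X=x$, take the measure with tail function $c_*G_\sigma(z_0,z_1,\cdot)$. Its mass is $c_*u_*^a+O(T^a)<1$. Spread the remaining mass uniformly on $[-L-4,-L-3]$. This defines a law $P_\sigma$ for $(X,Y)$.

*Step 3: the two mixtures are close.* Fix all states except $\sigma_k$. Each term of (12) contains exactly one entry of $\sigma_k$ as a factor, so $P_\sigma$ is affine in $\sigma_k$.

If $z_0$ lies outside the cube of side $8h$ centered at $hk$, then $\varphi_k$ and $\chi_k$ vanish at $z_0$ and $z_1$. Since $\sum_i\pi_k(i)=1$, the conditional law then does not depend on $\sigma_k$.

Inside that cube, the contribution of the second bracket of $M_j$ is the same for all $\sigma$. The other terms of (12) have total mass at most $CT^a$, and the remaining uniform mass varies by at most $CT^a$. Hence changing $\sigma_k$ changes $P_\sigma$ in norm by at most $Ch^qT^a=Ce^{-2m}/n$.

Let $\bar P_\theta$ be the mixture of $P_\sigma^{\otimes n}$ in which the $\sigma_k$ are independent with law $\varpi_\theta$. Change these laws from $\varpi_0$ to $\varpi_1$ one index at a time, applying Lemma 2 conditionally on the other states. By (10),
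$$
\|\bar P_0-\bar P_1\|\le n\big\{2^{1-J}+2(Ce^{-2m})^{m+1}\big\}\le n^{-1+o(1)}.
$$

It remains to show that $P_\sigma$ belongs to the required class, with subspace $\mathcal S(B_\theta)$, whenever every $\sigma_k$ has type $\theta$. Let $i=(i_k)$ be the vector of tops. Only indices with $j\le i$ coordinatewise contribute to (12). Put
$$
F(x):=g_i(z_\theta),\qquad s_u(z):=c_*G_\sigma\big(z,z,g_i(z)-u\big).
$$

*Step 4: size of $s_u$.* We have
$$
G_\sigma(z,z,\cdot)=\sum_j\pi(j)(E_j+M_j)
+\sum_k\chi_k(z)\sum_j(w_k^0+w_k^1-\pi_k)(j_k)\,\pi_{-k}(j)\,E_j .
$$
Evaluate this at $y=g_i(z)-u$, with $0<u\le1$.

In the second sum, the coefficient vanishes unless $j_k<i_k$. If also $\chi_k(z)>0$, then $g_j(z)\le g_i(z)-\Lambda t$. So the second sum is zero for $u\le\Lambda t$. For larger $u$, its absolute value is at most
$$
(4K+2)t^a=\eta(\Lambda t)^a\le\eta u^a.
$$

For the first sum we use (11). If $y\ge g_0(z)-T$, then $E_j+M_j\le u^a$. Equality holds when $j_l=i_l$ for all $l$ with $\varphi_l(z)\ne0$, and these $j$ have total weight at least $(1-\eta)^{6^q}$. If $y<g_0(z)-T$, then $u>T$ and $E_j+M_j=u^a\{1+O(\eta)\}$ for every $j$. Altogether,
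$$
s_u(z)=c_*u^a\{1+O(\eta)\}, \tag{13}
$$
with an implied constant depending only on $a$ and $q$.

*Step 5: the TCI remainder.* Let $y=F(x)-u$ with $u\le1$. The difference $S(u|x)-s_u(z_\theta)$ comes only from the terms of (12) evaluated at $z_{1-\theta}$. These are the layers with $\tau=1-\theta$ and, if $\theta=1$, the functions $M_j$.

Let $z\in\{z_0,z_1\}$. We have $g_j(z)\le F(x)+L\delta$, and $M_j(z,y)=0$ for $y\ge g_j(z)-t$. A layer with $\tau=1-\theta$ has non-zero weight only if $j_k<i_k$. If $\chi_k$ is non-zero at $z_0$ or $z_1$, then $\varphi_k(z_\theta)=1$, so that
$$
g_j(z)\le F(x)-\Lambda t+L\delta .
$$
All these terms therefore vanish, at both $z_0$ and $z_1$, for $u\le t/2$. Thus $F$ is the endpoint, $r(u|x)=0$ for $u\le t/2$, and (A.4) holds.

Now let $u>t/2$, and replace $z_{1-\theta}$ by $z_\theta$. There are three changes to bound.

- The minima in $M_j$ move by at most $2L\delta$ and remain at most $2u$. On $[0,2u]$, the functions $v\mapsto(v^a-t^a)_+$ and $v\mapsto(v^a-T^a)_+$ have Lipschitz constant at most $Cu^a/t$. So $M_j$ changes by at most $C(\delta/t)u^a$.
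- We have $\sum_k|\chi_k(z_0)-\chi_k(z_1)|\le C\delta/h$. This contributes at most $CK(\delta/t)t^a$.
- The functions $E_j(z_0,\cdot)$ and $E_j(z_1,\cdot)$ are translates, by at most $L\delta$, of one monotone function with range $[0,t^a]$. Their difference is at most $C(\delta/t)^{\min(a,1)}t^a$ in supremum norm, and at most $L\delta t^a$ in $L^1(dy)$. The total weight of these terms is at most $CK$.

Consequently, for $0<u\le1$,
$$
r(u|x)\le CK(\delta/t)^{\min(a,1)}u^a\,\mathbb I_{\{u>t/2\}},\qquad
\frac1u\int_0^ur(v|x)\,dv\le CK(\delta/t)\,u^a\,\mathbb I_{\{u>t/2\}} .
$$
By the choice of $\delta$, the second bound in case (i), and the first in case (ii), is at most $Cc_0u^{a+\kappa}$. This is at most $Au^{a+\kappa}$ for small $c_0$.

In both cases $K(\delta/t)^{\min(a,1)}\to0$, because $K=n^{o(1)}$. With (13) and a small $\eta$, this gives (A.3). Finally, for each $x$, the function $S(u|x)$ is a positive multiple of $u^a$ near $0$, so the conditional extreme value index is $-1/a$. ∎

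**Proof of Theorem 2** – The first assertion is Lemma 3(i). For the second, condition on the first two subsamples. If $K_0$ is large, Lemma 3 gives the two bounds required in Lemma 4 with probability tending to one. Also $nt^a\ge K_0^a\Delta^{-d}\to\infty$. Lemma 4 concludes. ∎

**Proof of Proposition 1** – Run the first step with $\mathcal G_n=\{g_0\}$ and with $\Delta':=(\ln n/n)^{1/a}$ in place of $\Delta$. The logarithm of the number of candidates is at most $C\ln n=Cn\Delta'^a$. The proof of Lemma 3(i) therefore gives $|\Theta_0|\le C\Delta'$ with probability tending to one.

Take $\widehat g=g_0$. Since $g_0$ is radial, $F$ does not depend on the orthonormal basis chosen for $\mathcal S(B)$, so $\zeta\le C\Delta'$. Apply Lemma 4 with $t=n^{-1/(a+2\kappa)}$, for which $\Delta'=o(t)$. ∎

**Proof of Proposition 2** – Let $V\ge1$ have a compactly supported density whose square root is $C^1$ on $\mathbb R$, and such that $\mathbb EV^{-a}>c_*$. Put $r_*:=(\mathbb EV^{-a}/c_*)^{1/a}>1$. Let $R$ satisfy $\mathbb P(R\le v)=(v/r_*)^a$ on $[0,r_*]$, with $X,R,V$ independent. Then
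$$
\mathbb P(RV<u)=c_*u^a\qquad\text{for }0\le u\le r_* .
$$
We reveal the $R_i$ to the statistician, which can only make testing easier. The squared Hellinger distance between the laws of $f-vV$ and $f'-vV$ is at most
$$
C\min\{1,(f-f')^2/v^2\}. \tag{14}
$$
It suffices to make the squared Hellinger distance between the two experiments smaller than a small constant.

(i) Put $t:=n^{-1/(a+2\kappa)}$ and $\delta:=c_0t^{1+\kappa}$. Under hypothesis $\theta$, let
$$
Y=g_0(Z_\theta)\,\mathbb I_{\{R\le t\}}+g_0(Z_0)\,\mathbb I_{\{R>t\}}-RV .
$$
The variable $g_0(Z_\theta)-Y$ differs from $RV$ by at most $L\delta$, and only when $RV>t$. With $s_u=c_*u^a$, we get $r(u|x)=0$ for $u\le t/2$ and $r(u|x)\le C\delta u^{a-1}$ otherwise. Both laws thus lie in $\mathcal P_\kappa$ for small $c_0$. By (14), the squared Hellinger distance between the samples is at most
$$
Cn\delta^2\int_0^tv^{a-3}\,dv\le Cc_0^2 .
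$$

(ii) Put $h:=\Delta^{1/\beta}$ and $\delta:=c_0\Delta^{1+d/2}\ell_n^{-1/2}$. Let $g_\xi:=g_0+\Delta\sum_k\xi_k\varphi_k$. The $\xi_k$ are independent, with a common density supported in $[-\eta,\eta]$ whose square root is $C^1$ on $\mathbb R$. Under hypothesis $\theta$, let $Y=g_\xi(Z_\theta)-RV$. By (9), all these laws lie in $\mathcal P_\kappa$.

Condition on $(X_i,R_i)_{i\le n}$. Call $i$ a *leader* if $R_i<R_{i'}$ for every other $i'$ with $\|Z_{0,i'}-Z_{0,i}\|_\infty\le10h$. Leaders are $10h$-separated, so there are at most $Ch^{-q}$ of them. For a leader $i$, let $k(i)$ be an integer vector nearest to $Z_{0,i}/h$. Then $\varphi_{k(i)}$ equals $1$ at $Z_{0,i}$ and $Z_{1,i}$, and vanishes at both projections of every other leader.

Define $\Phi(\xi)$ by adding
$$
\Delta^{-1}\{g_\xi(Z_{0,i})-g_\xi(Z_{1,i})\}
$$
to the coordinate $\xi_{k(i)}$, for each leader $i$. These increments depend only on the coordinates that are not moved, so $\Phi$ is a bijection preserving Lebesgue measure. When the unmoved coordinates lie in $[-\eta,\eta]$, the increments are at most $L\delta/\Delta$ in absolute value. Conditioning on these coordinates shows that the laws of $\xi$ and $\Phi^{-1}(\xi)$ are at squared Hellinger distance at most $Ch^{-q}(\delta/\Delta)^2$.

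For $\xi$ in the support of the prior, the difference $g_{\Phi(\xi)}(Z_{1,i})-g_\xi(Z_{0,i})$ is zero for leaders and $O(\delta)$ for the other indices. Given $R_i=v$, the index $i$ fails to be a leader with probability at most
$$
C\min(1,nh^qv^a)=C\min\{1,(v/\Delta)^a\}.
$$

Compare the law of $(\xi,Y_1,\dots,Y_n)$ under hypothesis $0$ with that of $(\Phi^{-1}(\xi),Y_1,\dots,Y_n)$ under hypothesis $1$. As an intermediate law, draw $\xi$ from the prior and use the locations $g_{\Phi(\xi)}(Z_{1,i})$. Apply the triangle inequality and (14), discard the first component, and average over $(X_i,R_i)_{i\le n}$. The squared Hellinger distance between the two mixtures is at most
$$
C\Delta^{-d}\frac{\delta^2}{\Delta^2}
+Cn\int_0^{r_*}\min\Big(1,\frac{\delta^2}{v^2}\Big)\min\Big(1,\frac{v^a}{\Delta^a}\Big)v^{a-1}\,dv .
$$
Split the integral at $\delta$ and $\Delta$, and use $n\Delta^a=\Delta^{-d}$ and $1\le a\le2$. Each piece contributes at most $C\Delta^{-d}(\delta/\Delta)^2$, except for an additional factor $\ln n$ in the middle piece when $a=1$ and in the last piece when $a=2$. The total is at most
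$$
C\ell_n\Delta^{-d}(\delta/\Delta)^2=Cc_0^2,
$$
and a small $c_0$ completes the proof. ∎
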